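# Minimax-Optimal Recovery in Heterogeneous Cryo-EM by an Annealed Particle Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous cryo-electron microscopy (cryo-EM) seeks the distribution of a molecule's conformations from noisy projections taken at unobserved orientations. Sanchez Espinosa, Thiede, and Yang proposed a Wasserstein particle method for this problem. They bounded its error in terms of an assumed local stability constant and an uncontrolled optimization error. We prove a global recovery theorem that contains neither quantity. It applies to analytic imaging models in which a noiseless image smoothly determines the conformation, a property that we verify for generic normal-mode and linear models. From $n$ images, an annealed version of the particle method recovers every conformational distribution with $W_2$ error $O(\log\log n/\log n)$. For positive densities of Hölder smoothness $s$, the same algorithm has error $O((\log\log n/\log n)^{s+1})$. These rates are minimax optimal for linear models, and optimal up to powers of $\log\log n$ for all the models considered. The theorem covers finitely many particles, discrete time, and Monte Carlo gradients. The cost is polynomial in $n$, with an exponent independent of the dimension.

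**Keywords.** cryo-EM, stochastic inverse problem, minimax rate, Wasserstein gradient flow, simulated annealing

**MSC codes.** 65M32, 49Q22, 65C35, 62G20

## 1. Introduction

A cryo-EM experiment records one noisy projection of each of many frozen copies of a biomolecule. The copies differ in orientation and, for a flexible molecule, in shape. The relative frequencies of the shapes carry information about the molecule's energy landscape and function. It is therefore important to know how accurately these frequencies can be recovered, and whether a tractable algorithm reaches that accuracy.

Sanchez Espinosa, Thiede, and Yang [1] treat this task as an inverse problem over probability measures. They move $K$ candidate conformations, called particles, to reduce a discrepancy $D$ between simulated and observed images. For a Maximum Mean Discrepancy (MMD), $n$ images, $M$ Monte Carlo samples, and latent dimension $d$, their recovery estimate [1, Section 4.3] is

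$$
W_2(\widehat\rho,\rho^\star)\lesssim\frac1{\sqrt{\gamma_K}}\left[n^{-1/2}+\sqrt{\frac{dK\log M}{M}}+K^{-1/d}+\epsilon_{\rm opt}+\epsilon_{\rm model}\right]+K^{-1/d}.\tag{1.1}
$$

Here $\gamma_K$ is the constant in an assumed local Lipschitz bound for the inverse problem. The term $\epsilon_{\rm opt}$ is the suboptimality of a nonconvex descent and is not estimated. We show that $\gamma_K\le C\exp(-cK^{1/d})$ when $\rho^\star$ has a density. Thus the right side of (1.1) cannot tend to zero, even with exact optimization.

Uniqueness for tomography with unobserved orientations was studied by Panaretos [2] and, with heterogeneity, by Gupta et al. [3]. Mordant et al. [4] analyze reweighting on a fixed grid with the imaging operator replaced by the identity. The closest statistical results concern Gaussian deconvolution. Nguyen [5] proved logarithmic Wasserstein inverse bounds, and Wu and Yang [6] obtained the $W_1$ rate $\log\log n/\log n$ on an interval. Meister [7] treated compactly supported smooth densities, and Nguyen et al. [8] proved a sharp Orlicz–Wasserstein inverse bound. These deconvolution results involve neither latent poses nor particle dynamics.

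On the computational side, convergence results for MMD flows impose conditions along the trajectory [9, 10], or treat particular kernels or targets without an imaging operator [11, 12]. Adding noise gives mean-field Langevin dynamics [13, 14], which Crucinio et al. [15] applied to integral equations of the first kind. The general convergence bounds for these dynamics, including those uniform in the number of particles [16], deteriorate exponentially in the inverse temperature. The annealing theorem of [13] accordingly reduces the objective at the rate $\log\log t/\log t$. Reaching an image discrepancy $n^{-c}$ through these bounds takes time exponential in a power of $n$.

This paper contributes three results. First, we replace the local stability assumption by a global inverse estimate with a sharp modulus. Second, we prove that the low-temperature equilibria have only small energy barriers. This holds for every target after a vanishing regularization, and for smooth positive targets without it. It yields a polynomial-time recovery theorem with no optimization or Monte Carlo error term. Third, we prove matching lower bounds. To our knowledge, these are the first minimax rates for general conformational distributions with unobserved poses.

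Section 2 describes the method and states the main results. Section 3 treats stability and observability. Section 4 bounds the equilibria, and Section 5 shows that the particles follow them. Section 6 proves the lower bounds, and Section 7 discusses limitations.

## 2. The Stochastic Inverse Problem and the Main Results

### 2.1. The Imaging Model

Let $\Theta=[-1,1]^d$, and let $u$ be the uniform probability measure on $\Theta$. Densities and $L^1$ or $L^2$ norms on $\Theta$ are relative to $u$. We use the same letter for a measure and its density. An image is

$$
y=h(\theta,\omega)+\sigma Z\in\mathbb R^p,\qquad \theta\sim\rho,\quad\omega\sim\mu_\omega,\quad Z\sim\mathcal N(0,I),\tag{2.1}
$$

where the three variables are independent and unobserved. The map $h$, the pose law $\mu_\omega$, and the noise level $\sigma>0$ are known. We write $F(\rho)$ for the law of $y$ and make two assumptions.

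**A1** (Analyticity). The map $h$ is measurable, and the maps $h(\cdot,\omega)$ extend holomorphically, with a common bound, to a fixed complex neighborhood of $\Theta$.

**A2** (Observability). There is $\psi\in C^\infty(\mathbb R^p;\mathbb R^d)$ with $\psi(h(\theta,\omega))=\theta$ for all $\theta$ and $\omega$.

Neither assumption involves the unknown distribution, and the algorithm does not use $\psi$. Proposition 3.3 verifies both for generic atomic models.

Let $\mathcal C_0=\mathcal P(\Theta)$. For $s>0$ and a fixed $A>0$, let $\mathcal C_s$ consist of the probability densities with Hölder norm $\|\log\rho\|_{C^s(\Theta)}\le A$.

### 2.2. The Variational Framework

Let $k$ be a Gaussian kernel or the energy kernel $|y|+|y'|-|y-y'|$. Let $\mathcal H$ be its reproducing kernel Hilbert space, and set $D(q,q')=\|\int k(y,\cdot)\,d(q-q')\|_{\mathcal H}$. With $\mathcal F$ denoting the Fourier transform, both kernels satisfy

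$$
k(y,y)\le C(1+|y|),\qquad|\nabla_yk|\le C,\qquad D(q,q')^2\ge c\int_{[-1,1]^p}|\mathcal F(q-q')|^2.\tag{2.2}
$$

The last bound holds because $D^2$ is the integral of $|\mathcal F(q-q')|^2$ against a Gaussian weight or a multiple of $|\xi|^{-p-1}$; see [17].

Let $q_\theta$ be the Lebesgue density of $F(\delta_\theta)$. Define

$$
\Phi(\theta)=\int k(y,\cdot)q_\theta(y)\,dy,\qquad\Phi(\rho)=\int\Phi\,d\rho .
$$

A Gaussian density with complex mean $h_1+ih_2$ has modulus $e^{|h_2|^2/2\sigma^2}$ times the density with mean $h_1$. By **A1**, the maps $\theta\mapsto q_\theta\in L^1(\mathbb R^p)$ and $\theta\mapsto\Phi(\theta)\in\mathcal H$ therefore have bounded holomorphic extensions near $\Theta$. Their Chebyshev coefficients decay geometrically, which gives the following property.

**(P)** Both maps can be approximated in $C^1(\Theta)$, with error $Ce^{-cL}$, by vector-valued polynomials of degree less than $L$ in each variable.

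The method has a fixed integer parameter $r\ge2$ and an integer accuracy parameter $b\ge16$. Set

$$
\Lambda=\log b,\qquad\epsilon=\Lambda^{-r},\qquad\lambda=\lceil\Lambda\rceil^{2d+r+4}.
$$

Let $\rho_y^\delta=\frac1n\sum_l\delta_{Y_l}$ be the observed image distribution. We mix it with a small simulated background and define

$$
E(\rho)=\tfrac12D\big(F(\rho),(1-\epsilon)\rho_y^\delta+\epsilon F(u)\big)^2=\tfrac12\|\Phi(\rho)-\Phi_{\rm obs}\|^2,
$$

where $\Phi_{\rm obs}$ is the kernel mean of the mixture. The first variation of $E$ is $f_\rho=\langle\Phi(\rho)-\Phi_{\rm obs},\Phi(\cdot)\rangle$.

We also penalize nearly empty regions, in the spirit of flat-histogram methods [18]. Fix an even smooth function $\chi:\mathbb R\to[0,1]$ that vanishes outside $(-1,1)$ and satisfies $\chi(t)+\chi(t-1)=1$ on $[0,1]$. For each node $z\in\Theta\cap\lambda^{-1}\mathbb Z^d$, put

$$
\chi_z(\theta)=\prod_{j=1}^d\chi(\lambda(\theta^j-z^j)),\qquad u_z=\int\chi_z\,du,\qquad t_z(\rho)=\frac2{\epsilon u_z}\int\chi_z\,d\rho .
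$$

The $\chi_z$ form a partition of unity, with $\chi_z(z)=1$ and $u_{z'}\le2^du_z$ for all nodes $z,z'$. Define

$$
R(\rho)=\frac{\lambda\epsilon}8\sum_zu_z(1-t_z(\rho))_+^4,\qquad a_\rho=\lambda\sum_z(1-t_z(\rho))_+^3\,\chi_z .
$$

The penalty $R$ is convex, with first variation $-a_\rho$. The *plain variant* of the method takes $\epsilon=0$, $R=0$, and $a_\rho=0$. Its objective is that of [1].

### 2.3. The Particle Method

Let $\tau$ be the $4$-periodic function with $\tau(t)=t$ on $[-1,1]$ and $\tau(2-t)=\tau(t)$. Applied coordinatewise, it reflects points into $\Theta$. For $x=(\theta_1,\dots,\theta_K)$, write $\rho_x=\frac1K\sum_i\delta_{\theta_i}$.

**Step 1.** Set $K=b^4$ and $\eta=b^{-40}$. Draw $K$ independent particles from $u$.

**Step 2.** For each inverse temperature $\beta=1/K,2/K,\dots,b$, perform the following update $b^{41}$ times. Simulate independent images $y_i=h(\theta_i,\omega_i)+\sigma Z_i$, $y_i'\sim q_{\theta_i}$, and $y_0'\sim F(u)$. Form

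$$
\phi(y)=\frac1K\sum_{j=1}^Kk(y,y_j')-\frac{1-\epsilon}n\sum_{l=1}^nk(y,Y_l)-\epsilon k(y,y_0').
$$

With independent $Z_i'\sim\mathcal N(0,I_d)$, move all particles by

$$
\theta_i\leftarrow\tau\Big(\theta_i-\eta\big[\beta\nabla_\theta h(\theta_i,\omega_i)^\top\nabla\phi(y_i)-\nabla a_{\rho_x}(\theta_i)\big]+\sqrt{2\eta}\,Z_i'\Big).\tag{2.3}
$$

**Step 3.** Return $\widehat\rho=\rho_x$.

The function $\phi$ is uniformly Lipschitz and, given $x$, independent of $y_i$, which has a density. We may therefore differentiate under the expectation. The bracket in (2.3) is an unbiased estimate of $\nabla_{\theta_i}V_\beta(x)$, where

$$
V_\beta(x)=K(\beta E+R)(\rho_x).
$$

### 2.4. Main Results

Constants $c,C>0$ may depend on the imaging model, the kernel, and $r,s,A,\alpha$. They do not depend on $b$, $n$, $\rho^\star$, or the data.

**Theorem 2.1** (Recovery). *Assume **A1** and **A2**. Let $0\le s\le r-1$ and $\rho^\star\in\mathcal C_s$. For every data set with*

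$$
D(\rho_y^\delta,F(\rho^\star))\le1/b,\tag{2.4}
$$

*the output of the algorithm satisfies*

$$
\mathbb E\,W_2(\widehat\rho,\rho^\star)\le C\left(\frac{\log\log b}{\log b}\right)^{s+1}.
$$

*In particular, suppose the images are independent samples from $F(\rho^\star)$, and take $b=\lceil n^\alpha\rceil$ with any fixed $0<\alpha<1/2$. Then, for large $n$,*

$$
\sup_{\rho^\star\in\mathcal C_s}\mathbb E\,W_2(\widehat\rho,\rho^\star)\le C\left(\frac{\log\log n}{\log n}\right)^{s+1}.\tag{2.5}
$$

*For every $s>d$, both conclusions also hold for the plain variant.*

The algorithm does not use $s$. It needs $O(b^{54}+nb^{50})$ image simulations and kernel gradient evaluations. Choosing $\alpha$ small makes this $O(n^{1+\delta})$ for any prescribed $\delta>0$. Condition (2.4) also covers model mismatch, since it requires only that the sampling and model errors sum to at most $1/b$.

**Theorem 2.2** (Optimality). *Assume **A1**, and let $s\ge0$. If $h$ is affine in $\theta$, then every estimator based on $n\ge16$ images satisfies*

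$$
\sup_{\rho^\star\in\mathcal C_s}\mathbb E\,W_2(\widehat\rho,\rho^\star)\ge c\left(\frac{\log\log n}{\log n}\right)^{s+1}.
$$

*For general $h$, the lower bound $c(\log n)^{-s-1}$ holds.*

The known, independent pose law assumed in [1] can also be dispensed with.

**Corollary 2.3** (Unknown viewing distribution). *Suppose that $\omega\in SO(3)$, that $h$ is real-analytic near $\Theta\times SO(3)$, and that **A2** holds. Let $(\theta,\omega)$ have an arbitrary unknown joint law. Run the algorithm on $[-1,1]^{d+3}$, with rescaled Euler angles as three additional particle coordinates. Then the conformational marginal of the output satisfies (2.5) with $s=0$, uniformly over the joint law.*

## 3. Global Stability and Cryo-EM Observability

### 3.1. Global Inverse Stability

Assume **A1** and **A2**. In this subsection, $q$ and $q'$ are the image laws produced by two arbitrary joint laws of $(\theta,\omega)$, whose conformational marginals are $\rho$ and $\rho'$. We first compare the low frequencies of these marginals. Polynomial extrapolation of the characteristic function is a known device in deconvolution with compact support; see [7].

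**Lemma 3.1.** *There is $c_0>0$ such that, if $N\ge1$ is an integer and $D(q,q')\le N^{-N}$, then for every $m$,*

$$
|\mathcal F(\rho-\rho')(\zeta)|\le C_mN^{-m}\qquad\text{for }|\zeta|\le c_0N.
$$

*Proof.* We may assume that $N$ is large. Let $\mu$ be the difference of the two laws of $h(\theta,\omega)$. It is supported in a fixed ball, and (2.2) gives $\|\mathcal F\mu\|_{L^2([-1,1]^p)}\le CN^{-N}$. The Taylor polynomial $P$ of $\mathcal F\mu$ of degree $N-1$ satisfies

$$
|\mathcal F\mu(\xi)-P(\xi)|\le(C|\xi|/N)^N .
$$

Hence $\|P\|_{L^2([-1,1]^p)}\le(C/N)^N$.

Expand $P$ in products of orthonormal Legendre polynomials. There are at most $N^p$ terms, and the polynomial of degree $j$ is bounded at $t\in\mathbb R$ by $(C\max(1,|t|))^j$. Therefore $|P(\xi)|\le(C\max(1,|\xi|)/N)^N$. For a small $c_1>0$, it follows that

$$
|\mathcal F\mu(\xi)|\le2^{-N}\qquad\text{for }|\xi|\le c_1N.\tag{3.1}
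$$

Let $\varphi_\zeta$ be $e^{-i\zeta\cdot\psi}$ times a fixed smooth, compactly supported cutoff equal to one on the ball above. By **A2**, $\mathcal F(\rho-\rho')(\zeta)=\int\varphi_\zeta\,d\mu$.

Take $c_0$ small, $|\zeta|\le c_0N$, and $|\xi|>c_1N$. On the support of the cutoff, the phase $y\mapsto\xi\cdot y+\zeta\cdot\psi(y)$ has gradient of length at least $|\xi|/2$. Its derivatives of each order are $O(|\xi|)$. Repeated integration by parts gives $|\mathcal F\varphi_\zeta(\xi)|\le C_m|\xi|^{-m-p}$. Now apply Parseval's identity, using this bound and $|\mathcal F\mu|\le2$ for $|\xi|>c_1N$, and using (3.1) and $|\mathcal F\varphi_\zeta|\le C$ elsewhere. ∎

We will use Peyre's inequality [19]: for probability measures $\mu$ and $\nu$,

$$
W_2(\mu,\nu)\le2\sup\Big\{\int\varphi\,d(\mu-\nu):\int|\nabla\varphi|^2d\nu\le1\Big\}.\tag{3.2}
$$

**Theorem 3.2.** *Let $N\ge1$ be an integer, and suppose $D(q,q')\le N^{-N}$.*

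1. *We have $W_2(\rho,\rho')\le C/N$.*
2. *If $\rho$ has a density and $c\le\rho'\le C$, then for every $m$,*
$$W_2(\rho,\rho')\le\frac CN\|\sqrt\rho-\sqrt{\rho'}\|_2+C_mN^{-m}.$$

*Proof.* Choose an even Schwartz probability density $\kappa$ on $\mathbb R^d$ whose Fourier transform is supported in $\{|\zeta|\le c_0\}$. The normalized square of a suitable band-limited function will do. Put $\kappa_N=N^d\kappa(N\cdot)$ and $S\mu=\tau_\#(\mu*\kappa_N)$. Since $\tau$ is $1$-Lipschitz and fixes $\Theta$, transporting a positive measure $\mu$ to $S\mu$ has quadratic cost at most $C\mu(\Theta)/N^2$.

The adjoint $S^*\varphi=\kappa_N*(\varphi\circ\tau)$ is a trigonometric polynomial. It has $O(N^d)$ frequencies, all of length at most $c_0N$, and its coefficients are bounded by $\|\varphi\|_1$. Lemma 3.1 gives

$$
\Big|\int\varphi\,dS(\rho-\rho')\Big|\le C_mN^{-m}\|\varphi\|_1.\tag{3.3}
$$

On $\Theta$, the squared Wasserstein distance is at most $4d$ times the total variation distance. The triangle inequality through $S\rho$ and $S\rho'$ now proves part 1.

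For part 2, let $H=\|\sqrt\rho-\sqrt{\rho'}\|_2$. Write $\rho-\rho'=\mu_1+\mu_2$, where $\mu_2=(\rho-2\rho')_+$. Pointwise,

$$
\mu_1^2+\mu_2\le C(\sqrt\rho-\sqrt{\rho'})^2 .
$$

Thus $\|\mu_1\|_2\le CH$, and the probability measure $\bar\rho=\rho-\mu_2+S\mu_2$ satisfies $W_2(\rho,\bar\rho)\le CH/N$. Moreover,

$$
\bar\rho-\rho'=(\mu_1-S\mu_1)+S(\rho-\rho').
$$

For $\varphi$ of mean zero, $\|\varphi-S^*\varphi\|_2\le C\|\nabla\varphi\|_2/N$ and $\|\varphi\|_1\le C\|\nabla\varphi\|_2$. Hence (3.2) and (3.3) give $W_2(\bar\rho,\rho')\le CH/N+C_mN^{-m}$. ∎

In terms of a tolerance $\delta\le e^{-e}$, part 1 says that

$$
D(F(\rho),F(\rho'))\le\delta\quad\Longrightarrow\quad W_2(\rho,\rho')\le C\,\frac{\log\log(1/\delta)}{\log(1/\delta)}.\tag{3.4}
$$

This applies to any estimator. For the approximate minimizers in [1], one may take $\delta$ to be a multiple of the bracket in (1.1).

### 3.2. Observability of Atomic Models

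Suppose the image consists of the real and imaginary parts of finitely many Fourier coefficients

$$
h_j(\theta,\omega)=C_j\sum_{a=1}^{n_{\rm at}}w_a(\theta)e^{-i\xi_j\cdot\omega x_a(\theta)},\qquad\omega\in SO(3),\quad\xi_j\in\mathbb R^2\times\{0\}.
$$

The real factor $C_j$ combines the contrast transfer function and the atomic form factor. We consider two parametrizations.

- *Normal-mode model:* $w_a=1$ and $x_a(\theta)=x_a+M_a\theta$, with parameters $t_a=(x_a,M_a)$.
- *Linear model:* $x_a$ is constant and $w_a(\theta)=w_a+v_a\cdot\theta$, with parameters $t_a=(x_a,w_a,v_a)$.

The next result follows from a dimension count of Whitney type.

**Proposition 3.3.** *Suppose $n_{\rm at}\ge4d+13$. Suppose also that $C_j\ne0$ at $2d+8$ nonzero frequencies that have distinct lengths and are pairwise nonparallel. In either model, **A1** holds, and **A2** holds for Lebesgue-almost every $t=(t_a)_a$.*

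*Proof.* Assumption **A1** is immediate. For **A2**, it suffices to show that $h$ is an injective immersion of $\mathbb R^d\times SO(3)$. It then embeds a neighborhood of $\Theta\times SO(3)$, and a partition of unity extends the $\theta$-component of the inverse to the required $\psi$.

Put $m=2d+7$. Let $e$ be either a pair of distinct points of $\mathbb R^d\times SO(3)$ or a nonzero tangent vector. In both cases $e$ ranges over a manifold of dimension $m-1$. For the $m+1$ given frequencies, let $s_j(t_a;e)$ be the corresponding difference or directional derivative of $w_a(\theta)\sin(\xi_j\cdot\omega x_a(\theta))$.

Suppose $s_j(\cdot;e)\equiv0$. Its lowest-order terms in $t_a$ show that $\theta=\theta'$ and $\omega^\top\xi_j=\omega'^\top\xi_j$ in the first case, and that $\dot\theta=0$ and $\dot\omega^\top\xi_j=0$ in the second. Two such indices would force $\omega=\omega'$ or $\dot\omega=0$. So at most one $s_j(\cdot;e)$ vanishes identically.

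Fix $m$ indices, and restrict $e$ to the open set where none of these $m$ functions vanishes identically. Finitely many such sets cover all $e$. The functions are linearly independent modulo constants, because they are eigenfunctions of $\Delta_{x_a}$ with distinct nonzero eigenvalues $-|\xi_j|^2$. A failure of injectivity or immersivity at $e$ implies the $m$ equations

$$
\sum_as_j(t_a;e)=0 .
$$

The solutions $(t,e)$ at which the $t$-derivative of this system has rank $m$ form a manifold of dimension $\dim t-1$. Its projection to the $t$-space is a null set.

At any other solution, there is a unit vector $\nu\in\mathbb R^m$ such that every $t_a$ is a critical point of the nonconstant analytic function $\sum_j\nu_js_j(\cdot;e)$. At each $t_a$, some partial derivative of this function vanishes and has nonzero gradient. These $n_{\rm at}$ equations have independent differentials. Hence the triples $(t,e,\nu)$ lie in countably many manifolds of dimension $\dim t+2(m-1)-n_{\rm at}<\dim t$. Their projections are also null. ∎

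## 4. Equilibria at Low Temperature

In Sections 4 and 5 we assume **A1** and (2.4). We also take $b$ sufficiently large, since bounded values of $b$ affect only the constant in Theorem 2.1.

For $0\le\beta\le b$, fix a probability density $\pi=\pi_\beta$ satisfying

$$
\pi=e^g,\qquad g=v+a,\qquad v=\text{const}-\beta f_\pi,\qquad a=a_\pi.\tag{4.1}
$$

This is the stationarity equation for $\beta E+R$ plus entropy. A solution exists by the Schauder–Tychonoff theorem, because the map sending $\rho$ to the normalization of $e^{-\beta f_\rho+a_\rho}$ is weakly continuous on $\mathcal P(\Theta)$. We take $\pi_0=u$.

The direct bound on $\operatorname{osc}g=\max g-\min g$ grows linearly in $\beta$, which would give an exponential mixing time. We will reduce it to $O(\log\log b)$.

Set $\nu=(1-\epsilon)\rho^\star+\epsilon u$ and $\Delta=\Phi(\pi)-\Phi(\nu)$. The vector $e=\Phi_{\rm obs}-\Phi(\nu)$ has norm at most $1/b$. Therefore

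$$
\int v\,d(\nu-\pi)=\beta\langle\Delta-e,\Delta\rangle\ge\frac\beta2\|\Delta\|^2-\frac1{2b}.\tag{4.2}
$$

Analyticity turns integral estimates for $v$ into uniform ones at a logarithmic cost.

**Lemma 4.1.** *Let $t\ge\max(\beta,3)$. Then*

$$
\|\nabla v\|_\infty\le C(\log t)^2(1+\|v\|_\infty).
$$

*If $\|v\|_\infty\ge1$, then $u\{|v|\ge\|v\|_\infty/2\}\ge c(\log t)^{-2d}$.*

*Proof.* Up to a constant, $v=\langle w,\Phi\rangle$ with $\|w\|\le Ct$. By (P), $v$ is within distance one in $C^1(\Theta)$ of a polynomial $P$ of degree $L\le C\log t$ in each variable. Markov's inequality $\|\partial_jP\|_\infty\le L^2\|P\|_\infty$ proves the first claim. For the second, consider the points of $\Theta$ within distance $c(\log t)^{-2}$ of a maximizer of $|v|$. ∎

### 4.1. Arbitrary Conformational Distributions

**Proposition 4.2.** *For the regularized method, every $\rho^\star\in\mathcal P(\Theta)$, and every $0\le\beta\le b$,*

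$$
\beta\|\Delta\|^2\le C\Lambda,\qquad\operatorname{osc}g\le C\log\Lambda .
$$

*Proof.* Integrating near a maximizer shows that every Lipschitz function $\varphi$ with $\int e^\varphi du\le1$ satisfies

$$
\max\varphi\le C\log(2+\|\nabla\varphi\|_\infty).\tag{4.3}
$$

*Bounds on $v$.* Since $a\ge0$ and $\|\nabla v\|_\infty\le Cb$, inequality (4.3) gives $\max v\le C\Lambda$. Let $I=-\int v\,du$. Jensen's inequality gives $\int g\,du\le0$, so $0\le\int a\,du\le I$.

Write $a=\sum_za_z\chi_z$. If $a_z>0$, then $\int\chi_z\,d\pi<\epsilon u_z/2$. Consequently,

$$
\int a\,d\pi\le\frac\epsilon2\int a\,du\le\frac{\epsilon I}2.\tag{4.4}
$$

The relative entropy $\int g\,d\pi$ is nonnegative, so $\int v\,d\pi\ge-\epsilon I/2$. Also, $\int v\,d\nu\le C\Lambda-\epsilon I$. Substitution in (4.2) yields

$$
\beta\|\Delta\|^2+\epsilon I\le C\Lambda .
$$

This proves the first assertion. It also gives $\|v\|_1\le I+2\max v_+\le C\Lambda^{r+1}$. By Lemma 4.1,

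$$
\|v\|_\infty\le C\Lambda^{2d+r+1},\qquad\|\nabla v\|_\infty\le C\Lambda^{2d+r+3}.
$$

Both bounds are $o(\lambda)$. In particular, $v$ changes by at most one between points whose coordinates differ by at most $1/\lambda$. Since $a(z)=a_z$, this implies

$$
\Big|g-\sum_zg(z)\chi_z\Big|\le1.\tag{4.5}
$$

*Upper bound on $g$.* We have $\|\nabla g\|_\infty\le C\lambda^2$. By (4.3), $0\le G:=\max g\le C\log\Lambda$. Thus $a_z\le G+\|v\|_\infty<\lambda/8$, which forces $t_z(\pi)>1/2$. Equivalently,

$$
\int\chi_z\,d\pi>\epsilon u_z/4\qquad\text{for every node }z.\tag{4.6}
$$

*Lower bound on $g$.* Suppose $g(z)=-B$ at a node $z$, with $B>1$. Consider the at most $3^d$ nodes $z'$ with $|z'-z|_\infty\le1/\lambda$. Call such a node *low* if $g(z')\le1-B$, and *high* otherwise. Let $\chi_{\rm low}$ and $\chi_{\rm high}$ be the corresponding sums of the $\chi_{z'}$. They add up to one on $\{\chi_z>0\}$, and $z$ is low.

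If $a_{z'}=0$, then $g(z')=v(z')\le v(z)+1\le1-B$. So every high node has $a_{z'}>0$, and

$$
\int\chi_{\rm high}\,d\pi\le6^d\epsilon u_z/2 .
$$

Put $\delta=6^{-d}/8$. Where $\chi_{\rm low}<\delta$, we have $\chi_z\le2\delta\chi_{\rm high}$. Where $\chi_{\rm low}\ge\delta$, inequality (4.5) gives $g\le1+G+\delta(1-B)$. Splitting the integral in (4.6) between these regions gives

$$
\frac{\epsilon u_z}4\le\frac{\epsilon u_z}8+u_ze^{1+G+\delta(1-B)}.
$$

Hence $B\le C(1+G+\log(1/\epsilon))\le C\log\Lambda$. By (4.5), this lower bound extends from the nodes to all of $\Theta$. ∎

### 4.2. Smooth Conformational Distributions

For large $\beta$, let $N_\beta$ be the largest integer $N$ with $N^N\le\beta^{1/3}$. Then $N_\beta\asymp\log\beta/\log\log\beta$. The next argument is related to Barron and Sheu's analysis of polynomial exponential families [20].

**Proposition 4.3.** *Assume also **A2**, and let $\rho^\star\in\mathcal C_s$ with $s>0$. For either variant,*

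$$
W_2(\pi_b,\nu)\le CN_b^{-s-1}.
$$

*For the plain variant with $s>d$, we also have $\operatorname{osc}g\le C$ for all $0\le\beta\le b$.*

*Proof.* Note that $\|\log\nu\|_{C^s}\le C$. Let $J=\int(g-\log\nu)\,d(\pi-\nu)$. Its integrand is nonnegative, and

$$
\|\pi-\nu\|_1^2\le4\|\sqrt\pi-\sqrt\nu\|_2^2\le J.
$$

We have $\int a\,d(\pi-\nu)\le0$. This is trivial for the plain variant, and follows from (4.4) and $\nu\ge\epsilon$ otherwise. Thus (4.2) gives

$$
J+\frac\beta2\|\Delta\|^2\le\frac1{2b}+\int\log\nu\,d(\nu-\pi).\tag{4.7}
$$

The right side is bounded. So for $\beta$ above a constant, $\|\Delta\|\le\beta^{-1/3}$, and Lemma 3.1 applies to $\pi$ and $\nu$ with $N=N_\beta$.

Extend $\log\nu$ to a compactly supported $C^s$ function on $\mathbb R^d$. Convolve it, at scale $1/N$, with a Schwartz kernel whose Fourier transform equals one near zero and is supported in $\{|\zeta|\le c_0\}$. The result is uniformly within $CN^{-s}$ of $\log\nu$. Its Fourier transform is bounded and supported in $\{|\zeta|\le c_0N\}$. Lemma 3.1 and (4.7) now give $J\le CN^{-s}\sqrt J+CN^{-2s}$. Therefore

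$$
J\le CN_\beta^{-2s}.\tag{4.8}
$$

Theorem 3.2(2), applied at $\beta=b$, proves the first assertion.

In the plain variant, $g=v$ and $\nu=\rho^\star$. Suppose $\|g\|_\infty\ge2A+2$. By Lemma 4.1, $|g-\log\rho^\star|\ge1$ on a set of measure at least $c(\log\beta)^{-2d}$. The integrand of $J$ is at least $e^{-A}(1-e^{-1})$ on this set. If $s>d$, this contradicts (4.8) once $\beta$ exceeds a constant. For the remaining values of $\beta$, use $\|\nabla g\|_\infty\le C\beta$. ∎

## 5. Convergence of the Particle Method

In every case of Theorem 2.1, Section 4 shows that

$$
\operatorname{osc}\log\pi_\beta\le\tfrac12\log b\qquad(0\le\beta\le b).\tag{5.1}
$$

We use this to show that the algorithm follows the Gibbs measures $\Pi_\beta\propto e^{-V_\beta}u^{\otimes K}$. Annealing requires mixing only from a good initial law, a principle developed in [21]. We may therefore alter the potential on configurations that are rarely visited.

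### 5.1. A Truncated Gibbs Measure

Fix $\beta$, and write $\pi=\pi_\beta=e^g$. The feature map $\Psi=(\Phi,(\chi_z)_z)$ takes values in a Hilbert space and satisfies $\|\Psi\|\le C$. Set $w_x=\int\Psi\,d(\rho_x-\pi)$. Expanding $\beta E+R$ at $\pi$ and using (4.1), we obtain

$$
V_\beta(x)=KQ(w_x)-\sum_ig(\theta_i)+\text{const},\qquad Q(w)=\frac\beta2\|w_{\mathcal H}\|^2+\sum_zQ_z(w_z).
$$

Each $Q_z$ is convex and $C^3$, with $Q_z(0)=Q_z'(0)=0$. Its second and third derivatives on $[-1,1]$ are bounded by a power of $\Lambda$, as is the number of nodes.

Fix an even smooth cutoff $0\le\vartheta\le1$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For each of the scalar functions $\beta t^2/2$ and $Q_z(t)$, multiply the second derivative by $\vartheta(bt)$ and integrate twice from zero. Substituting the results in $Q$ gives a convex function $\widetilde Q$ with

$$
0\le\widetilde Q\le Q,\qquad\widetilde Q=Q\ \text{ on }\{\|w\|\le1/b\},\qquad\|\nabla^j\widetilde Q\|\le Cb^{j-1}\quad(j=1,2,3).\tag{5.2}
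$$

For the radial term, the derivative bounds follow by writing it as $\beta b^{-2}$ times a fixed function of $bw_{\mathcal H}$. Define

$$
W(x)=K\widetilde Q(w_x),\qquad\widetilde V=W-\sum_ig(\theta_i),\qquad\widetilde\Pi\propto e^{-W}\pi^{\otimes K}.
$$

We have $Q(w_x)\le Cb\|w_x\|^2$, and $\mathbb E\|w_x\|^2\le C/K$ under $\pi^{\otimes K}$. Applying Jensen's inequality to the normalizing constants gives

$$
\Pi_\beta\le e^{Cb}\pi^{\otimes K},\qquad\widetilde\Pi\le e^{Cb}\pi^{\otimes K}.\tag{5.3}
$$

Pinelis's inequality [22] states that the average of $K$ independent centered Hilbert-space vectors of norm at most $B$ has norm at least $t$ with probability at most $2e^{-Kt^2/2B^2}$. Let $\mathcal A=\{x:\|w_x\|<1/b\}$. Since $K=b^4$, we get $\pi^{\otimes K}(\mathcal A^c)\le2e^{-cb^2}$. By (5.3), both Gibbs measures give $\mathcal A^c$ probability at most $e^{-b}$. They have the same conditional law on $\mathcal A$, and $\widetilde Q\le Q$. Hence

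$$
\operatorname{TV}(\Pi_\beta,\widetilde\Pi)\le2e^{-b},\qquad\Pi_\beta\le2\widetilde\Pi.\tag{5.4}
$$

The next proof uses the discrete Bochner method of Boudou, Caputo, Dai Pra, and Posta [23]. Convexity makes the leading interaction term nonnegative, as in Wang's argument for diffusions [16].

**Lemma 5.1.** *For every $\varphi\in H^1(\Theta^K)$,*

$$
\operatorname{Var}_{\widetilde\Pi}(\varphi)\le C\sqrt b\int|\nabla\varphi|^2d\widetilde\Pi .
$$

*Each one-particle marginal of $\widetilde\Pi$ has density at most $C\sqrt b$.*

*Proof.* By (5.2), replacing one particle changes $W$ by $O(1)$. Every one-particle conditional density is therefore between $c\pi$ and $C\pi$. With (5.1), this proves the marginal bound. Comparison with $u$ also gives each conditional law a Poincaré constant at most $C\sqrt b$. It remains to prove

$$
\operatorname{Var}(\varphi)\le C\sum_i\mathbb E\operatorname{Var}_i(\varphi),\tag{5.5}
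$$

where expectations are under $\widetilde\Pi$, and $\operatorname{Var}_i$ conditions on all particles except the $i$th.

For $\alpha=(i,\theta')$, let $\partial_\alpha\varphi$ be the change in $\varphi$ when $\theta_i$ is replaced by $\theta'$. Set $c_\alpha=e^{-\partial_\alpha W/2}\asymp1$ and

$$
\mathcal L_i\varphi=\int c_\alpha\,\partial_\alpha\varphi\,d\pi(\theta'),\qquad\mathcal L=\sum_i\mathcal L_i .
$$

The weight $e^{-W}c_\alpha$ is symmetric under $\theta_i\leftrightarrow\theta'$. So $\mathcal L_i$ is bounded and self-adjoint on $L^2(\widetilde\Pi)$, with Dirichlet form

$$
\mathcal E_i=-\mathbb E[\varphi\mathcal L_i\varphi]=\tfrac12\mathbb E\int c_\alpha(\partial_\alpha\varphi)^2d\pi\asymp\mathbb E\operatorname{Var}_i(\varphi).
$$

Subtracting the conditional mean of $\varphi$ and applying Cauchy–Schwarz gives $\mathbb E(\mathcal L_i\varphi)^2\ge c\,\mathcal E_i$. Put $\mathcal E=\sum_i\mathcal E_i$.

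Now let $\gamma=(j,\theta'')$ with $j\ne i$. The two replacements generate four configurations. The weight

$$
e^{-W}c_\alpha c_\gamma e^{-\partial_\alpha\partial_\gamma W/4}
$$

is the geometric mean of the four values of $e^{-W}$, so it is invariant under both exchanges. The average of $\partial_\alpha\varphi\,\partial_\gamma\varphi$ over these exchanges is $(\partial_\alpha\partial_\gamma\varphi)^2/4\ge0$. It follows that

$$
\mathbb E[\mathcal L_i\varphi\,\mathcal L_j\varphi]\ge\mathbb E\iint c_\alpha c_\gamma\big(1-e^{-\partial_\alpha\partial_\gamma W/4}\big)\partial_\alpha\varphi\,\partial_\gamma\varphi\,d\pi\,d\pi .
$$

Write $e_\alpha=\Psi(\theta')-\Psi(\theta_i)$. Taylor's formula and (5.2) give

$$
1-e^{-\partial_\alpha\partial_\gamma W/4}=\frac1{4K}\langle e_\alpha,\nabla^2\widetilde Q(w_x)e_\gamma\rangle+O(b^2/K^2).
$$

Summed over all pairs $(i,j)$, the leading term contributes

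$$
\frac1{4K}\mathbb E\langle\Xi,\nabla^2\widetilde Q(w_x)\Xi\rangle\ge0,\qquad\Xi=\sum_i\int c_\alpha\,\partial_\alpha\varphi\,e_\alpha\,d\pi .
$$

By Cauchy–Schwarz, removing the diagonal costs at most $Cb\mathcal E/K$, and the remainder costs at most $Cb^2\mathcal E/K$. Since $K=b^4$, we conclude that $\mathbb E(\mathcal L\varphi)^2\ge c\,\mathcal E$ for large $b$. Thus $-\mathcal L$ has no spectrum in $(0,c)$. Its kernel consists of the constants, which proves (5.5). ∎

### 5.2. Time Discretization and Monte Carlo Gradients

Let $P_\beta$ be the Markov kernel of the $b^{41}$ updates at inverse temperature $\beta$. We compare it with a diffusion run for time $b^{41}\eta=b$. The injected Gaussian noise masks the centered Monte Carlo error when the step is small, an effect also used in [24].

**Lemma 5.2.** *At every stage, $\operatorname{TV}(\Pi_{\beta-1/K}P_\beta,\Pi_\beta)\le Cb^{-6}$.*

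*Proof.* The difference $V_\beta-V_{\beta-1/K}=E(\rho_x)$ is bounded. By (5.4), $\Pi_{\beta-1/K}\le C\widetilde\Pi$. Consider the equation

$$
dX_t=-\nabla(\widetilde V\circ\tau)(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0\sim\Pi_{\beta-1/K},
$$

on $\mathbb R^{dK}$. Its drift is bounded and measurable, so it has a unique weak solution. The process $\tau(X_t)$ is the reflected diffusion on $\Theta^K$ with Dirichlet form $\int|\nabla\varphi|^2d\widetilde\Pi$. Its law stays below $C\widetilde\Pi$, and Lemma 5.1 gives

$$
\operatorname{TV}(\operatorname{Law}(\tau(X_b)),\widetilde\Pi)\le Ce^{-c\sqrt b}.\tag{5.6}
$$

We unfold the algorithm in the same way, using $\tau(x+\tau'(x)t)=\tau(\tau(x)+t)$ in each coordinate and the symmetry of Gaussian noise. Its iterates are the images under $\tau$, at multiples of $\eta$, of a process with noise $\sqrt2\,dB_t$ and a constant random drift $U$ on each step $[t_0,t_0+\eta)$. Given the position $x$ at time $t_0$, this drift has mean $-\nabla(V_\beta\circ\tau)(x)$. Every coordinate of $U$ is $O(b)$, so $|U|\le Cb^3$.

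For a path $X$, put $\delta_t=X_t-X_{t_0}$. The Girsanov density of the constant drift $U$ is $e^{A_t}$, where

$$
A_t=U\cdot\delta_t/2-(t-t_0)|U|^2/4 .
$$

Average this density over $U$ and apply Itô's formula. The unfolded algorithm then has the law of a process with the bounded adapted drift

$$
\bar U_t=\frac{\mathbb E_U[Ue^{A_t}]}{\mathbb E_U[e^{A_t}]}.
$$

The derivative of the mean of $U$ under the tilt $e^{\varsigma A_t}$, $0\le\varsigma\le1$, is the covariance of $U$ and $A_t$ under that tilt. Hence

$$
|\bar U_t-\mathbb E_UU|\le C(b^6|\delta_t|+b^9\eta).
$$

By Girsanov's theorem, the relative entropy of the diffusion's path law with respect to that of the algorithm equals

$$
\frac14\int_0^b\mathbb E\big|\bar U_t+\nabla(\widetilde V\circ\tau)(X_t)\big|^2dt,\tag{5.7}
$$

with expectation under the diffusion. By (4.1) and (5.2), every coordinate of $\nabla\widetilde V$ is $O(b)$, and $\|\nabla^2\widetilde V\|\le Cb^2$. In particular, $\mathbb E|\delta_t|^2\le Cb^4\eta$. The integrand in (5.7) is bounded by a constant times the sum of four errors.

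1. Replacing $\bar U_t$ by $\mathbb E_UU$ costs $Cb^{16}\eta$.
2. Replacing $\nabla V_\beta$ by $\nabla\widetilde V$ at time $t_0$ costs $Cb^6e^{-b}$, since they agree on $\mathcal A$.
3. The change of $\nabla\widetilde V(\tau(X_t))$ during the step costs $Cb^8\eta$.
4. Changes of sign of $\tau'$ cost $Cb^7\sqrt\eta$.

To justify the last bound, note that a coordinate can change sign only if its folded position starts within $Cb\eta+\sqrt2\sup|B^j_t-B^j_{t_0}|$ of $\pm1$. The Brownian increment is independent of that position. By the marginal bound in Lemma 5.1, this event has probability at most $C\sqrt{b\eta}$. There are $db^4$ coordinates, and each change costs $O(b^2)$.

With $\eta=b^{-40}$, expression (5.7) is at most $Cb^{-12}$. Pinsker's inequality, (5.4), and (5.6) complete the proof. ∎

### 5.3. Proof of the Recovery Bounds

*Proof of Theorem 2.1.* At $\beta=0$, the penalty vanishes on $\mathcal A$, because $u_z-1/b\ge\epsilon u_z/2$. So $\operatorname{TV}(u^{\otimes K},\Pi_0)\le2e^{-b}$. Markov kernels contract total variation. Summing Lemma 5.2 over the $b^5$ stages shows that the law of the final configuration is within $C/b$ of $\Pi_b$.

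Partition $\Theta$ into $\lfloor b^{1/d}\rfloor^d\le b$ equal cubes. Apply Pinelis's inequality to the vector of their indicators, and then use (5.3). Outside an event of $\Pi_b$-probability $e^{-b}$, the cube masses of $\rho_x$ and $\pi_b$ differ by at most $1/b$ in $\ell^2$, and thus by at most $b^{-1/2}$ in $\ell^1$. In that case $W_2(\rho_x,\pi_b)^2\le C(b^{-2/d}+b^{-1/2})$. Consequently,

$$
\mathbb E\,W_2(\widehat\rho,\pi_b)\le Cb^{-c}.\tag{5.8}
$$

If $s=0$, Proposition 4.2 gives $D(F(\pi_b),F(\nu))\le b^{-1/3}$. Theorem 3.2(1) then gives $W_2(\pi_b,\nu)\le C/N_b$. Also, $W_2(\nu,\rho^\star)\le2\sqrt{d\epsilon}\le C/\Lambda$.

If $s>0$, Proposition 4.3 gives $W_2(\pi_b,\nu)\le CN_b^{-s-1}$. Inequality (3.2) and the Poincaré inequality on $\Theta$ give $W_2(\nu,\rho^\star)\le C\epsilon\le C\Lambda^{-s-1}$. This term is zero for the plain variant. Combining these estimates with (5.8) proves the first bound.

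For independent images, $\mathbb E\,D(\rho_y^\delta,F(\rho^\star))^2\le\mathbb E\,k(Y_1,Y_1)/n\le C/n$. So (2.4) fails with probability at most $Cn^{2\alpha-1}$. Since $W_2\le2\sqrt d$, inequality (2.5) follows. ∎

*Proof of Corollary 2.3.* Every joint law lifts to $[-1,1]^{d+3}$ through a measurable choice of Euler angles. The enlarged model satisfies **A1**. Proposition 4.2 and the resulting bound (5.8) do not use **A2**, so they apply to it. Theorem 3.2(1) holds for arbitrary joint laws, and therefore bounds the distance between the conformational marginals of $\pi_b$ and $\nu$ by $C/N_b$. Taking marginals contracts $W_2$, so the rest of the proof is unchanged. ∎

## 6. Lower Bounds

### 6.1. Sample Complexity

We use moment matching and a two-point test, as is standard for Gaussian mixtures [6].

*Proof of Theorem 2.2.* Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with integral zero. For $L\ge4$, set $\varphi_j(t)=\varphi(L(t+1)-j)$, where $0\le j<2L$. Consider the vectors $(c_j)\in[-1,1]^{2L}$ satisfying

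$$
\int_{-1}^1t^l\sum_jc_j\varphi_j(t)\,dt=0,\qquad0\le l<L.
$$

They form a nonempty polytope defined within the cube by $L$ equations. At an extreme point, at least $L$ coordinates equal $\pm1$. For such a point, define

$$
\rho_L(\theta)=1+\kappa L^{-s}\sum_jc_j\varphi_j(\theta^1).
$$

The supports of the $\varphi_j$ are disjoint. So for a small constant $\kappa>0$, both $u$ and $\rho_L$ belong to $\mathcal C_s$.

The $W_1$ distance between the first marginals is the $L^1$ distance between their distribution functions. Each index with $|c_j|=1$ contributes $cL^{-s-2}$. Therefore

$$
W_2(\rho_L,u)\ge cL^{-s-1}.\tag{6.1}
$$

The signed measure $\rho_L-u$ annihilates every function that is a polynomial of degree less than $L$ in $\theta^1$. By (P),

$$
\operatorname{TV}(F(\rho_L),F(u))\le Ce^{-cL}.
$$

If $h$ is affine, then $q_\theta$ is entire in $\theta^1$, with $L^1$ norm at most $e^{C|\theta^1|^2}$. Cauchy's estimate on the circle $|\theta^1|=\sqrt L$ bounds its Taylor remainder on $[-1,1]$ and gives

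$$
\operatorname{TV}(F(\rho_L),F(u))\le(C/L)^{L/2}.\tag{6.2}
$$

Choose $L=\lceil C'\log n/\log\log n\rceil$ in the affine case and $L=\lceil C'\log n\rceil$ otherwise, with $C'$ large. The two laws of $n$ images are then within total variation $1/2$. By the triangle inequality, the two risks of any estimator sum to at least $W_2(\rho_L,u)/2$. Now apply (6.1). ∎

For these image laws, (2.2) and Cauchy–Schwarz give $D\le C\sqrt{\operatorname{TV}}$. Thus (6.1) and (6.2), with $s=0$, also show that the modulus in (3.4) is sharp for affine models.

### 6.2. The Local Stability Constant

**Proposition 6.1.** *Assume **A1**. Let $\rho_K$ be an equal-weight measure with $K\ge2$ particles in the interior of $\Theta$. Suppose that*

$$
W_2(\rho,\rho_K)\le\gamma_K^{-1/2}D(F(\rho),F(\rho_K))
$$

*for all equal-weight $K$-particle measures $\rho$ near $\rho_K$. Then $\gamma_K\le C\exp(-cK^{1/d})$.*

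*Proof.* Let $L$ be the largest integer with $L^d<K$. By counting dimensions, there are velocities $v_i$ with $\frac1K\sum_i|v_i|^2=1$ such that $\sum_iv_i\cdot\nabla P(\theta_i)=0$ for every polynomial $P$ of degree less than $L$ in each variable. Move the particles to $\theta_i+tv_i$. For small $t>0$, the Wasserstein displacement equals $t$. By (P), the image discrepancy is at most $Ce^{-cL}t+O(t^2)$. Let $t\to0$. ∎

In (1.1), $\gamma_K$ is taken at a best $K$-particle approximation of $\rho^\star$. If $\rho^\star$ has a density, these particles are barycenters of absolutely continuous measures and lie in the interior of $\Theta$. Proposition 6.1 then shows that $\gamma_K^{-1/2}K^{-1/d}$ is bounded away from zero and diverges as $K\to\infty$.

## 7. Conclusion and Discussions

Under analyticity and noiseless observability, the local estimate (1.1) can be replaced by a global guarantee for an explicit particle algorithm. The guarantee covers every conformational distribution, improves with smoothness, and is minimax optimal for affine imaging models. Analyticity plays two roles. It limits recovery to logarithmic rates, and it makes the equilibrium potentials behave like polynomials of logarithmic degree. The second property is what keeps the energy barriers small.

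The theorem concerns an annealed modification of the method in [1]. It does not establish convergence of the noise-free flow, of ADAM, or of the method with a Kullback–Leibler loss. The structural model must be known. We have not optimized the powers of $b$, and the constants may be very large in high dimension or at high noise, so the schedule should not be read as a practical prescription.

Two questions remain open. One is whether the factor $(\log\log n)^{s+1}$ is necessary for nonlinear normal-mode models. The other is whether the plain variant attains the same rates in polynomial time for rough or singular targets.
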